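\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{\bf How Much Within-Unit Variation Do Average Effects Need in Nonlinear Panel Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Average effects can sometimes be learned from panels in which the fixed effects cannot. We show that this is a general property of models with conditionally independent discrete outcomes, and we locate its boundary. The estimation error is bounded in terms of one norm of the period-by-period distances between outcome distributions. This norm is the $L^2$ norm for a single unit and increases to the $L^1$ norm as the number of units $n$ grows. The bound holds for all $n$ and $T$, requires no smoothness of the likelihood, and cannot be improved in general. In random-coefficient binary choice with unrestricted heterogeneity, it gives a condition on the covariates that is necessary and sufficient for average effects to be consistently estimable under every link function. For monotone binary responses we also prove a counterpart of Kakutani's theorem. Recovering a fixed effect requires the sum of squared Hellinger distances to diverge, but its distribution is identified as soon as the unsquared sum diverges. In the fixed-effects logit model, this condition is also necessary.
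\end{abstract}

\noindent{\bf Keywords:} Panel data, average effects, random coefficients, mixtures, minimax rates

\medskip
\noindent{\bf JEL classification code:} C14, C23, C25

\section{Introduction}

In a nonlinear panel model, each of $n$ units generates $T$ outcomes from a known likelihood that depends on covariates $X_i$ and an unobserved fixed effect $A_i$. Nothing is assumed about the distribution $\pi_0$ of $A_i$ given $X_i$, and the target is an average effect $\mu_0=\E[\mu(X_i,A_i)]$. Beyhum, Dhaene, Pakel and Weidner (2026, henceforth BDPW) distinguish three regimes.
\begin{enumerate}[(A)]
\item \textbf{Short panels.} With $T$ fixed, $\mu_0$ is usually only set-identified.
\item \textbf{Long, informative panels.} Each $A_i$ can be consistently estimated, and $\mu_0$ is obtained by plug-in and bias correction.
\item \textbf{Long panels with bounded information.} No $A_i$ can be consistently estimated, and yet $\mu_0$ may be.
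\end{enumerate}

Their evidence for regime (C) comes from binary choice with a random intercept and slope. There, estimating $A_i$ requires $\sum_t(X_t-\bar X)^2\to\infty$. BDPW state, without a general proof, that $\sum_t|X_t-\bar X|\to\infty$ suffices for $\mu_0$ when the coefficients are bounded. They prove a bias bound for one logit design, using its binomial structure and the analyticity of the link. They do not bound the variance, and their computed standard deviations reach $10^8$. This leaves open whether regime (C) depends on such special structure, where its boundary lies, and what role $n$ plays.

Our answers rest on the norm
\begin{equation}\label{eq:norm}
\|v\|_{(L)}=\max\Big\{\sum_{t=1}^T\xi_tv_t:\ \max_t|\xi_t|\le1,\ \sum_{t=1}^T\xi_t^2\le L\Big\},\qquad L=1+\log n .
\end{equation}
It equals $\|v\|_2$ when $n=1$ and $\|v\|_1$ when $L\ge T$. We obtain three results.

First, apply \eqref{eq:norm} to the period-by-period total variation distances between two values of the fixed effect. Theorem~\ref{thm:main} shows that, for heterogeneity of finite dimension, $\mu_0$ can be estimated up to the amount by which $\mu$ varies over one unit of this distance, plus ordinary sampling error. The likelihood need not be continuous, and no two periods need be alike.

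Second, in the model of BDPW, with any design and unbounded coefficients, all bounded continuous average effects are consistently estimable under every regular link if and only if
\[
\big\|(X_t-\bar X)_{t\le T}\big\|_{(1+\log n)}\to\infty
\]
(Theorem~\ref{thm:rc}). The $L^2$ and $L^1$ conditions are thus the two ends of one condition.

Third, for binary responses that are monotone in a scalar effect, let $h_t$ be the Hellinger distance in period $t$ between two values of the effect. By Kakutani (1948), an infinite history separates these values if and only if $\sum_th_t^2=\infty$. Theorem~\ref{thm:hell} shows that the distribution of the effect is identified if $\sum_th_t=\infty$ for all pairs. For the fixed-effects logit this is also necessary. Regime (C) therefore arises in the standard additive logit and probit models too.

\paragraph{Related literature.}
BDPW's approximate operator inversion (AOI) estimator develops Bonhomme (2012) and Dhaene and Weidner (2023). Chernozhukov et al.\ (2013) study how bounds on average effects shrink with $T$. The corrections of Hahn and Newey (2004) and Bonhomme, Jochmans and Weidner (2024) belong to regime (B).

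The closest rate results concern binomial mixtures. Tian, Kong and Valiant (2017) and Vinayak et al.\ (2019) obtain the Wasserstein rates $1/T$ and $1/\sqrt{T\log n}$, and Lee and Kennedy (2026) treat smooth mixing densities. These arguments use the fact that identical trials reveal the moments of one success probability. We recover the same rates for Lipschitz averages as a special case, without that structure. For non-identical trials, identification results such as Allman, Matias and Rhodes (2009) assume finitely many types. Polyanskiy and Wu (2019) express the minimax risk for linear functionals of mixtures through a modulus of continuity, which must then be evaluated in each model.

Several of our tools are borrowed. Unbiased estimation of a trigonometric approximation appears in Lepski, Nemirovski and Spokoiny (1999), and approximation around a pilot estimate in Han, Jiao and Weissman (2018). Our pilot is the testing estimator of Le Cam (1973) and Birg\'e (2006). The norm \eqref{eq:norm} is the $K$-functional that Montgomery-Smith (1990) used for Rademacher sums. The lower bound uses oscillating perturbations as in deconvolution (Fan, 1991). The proof of Theorem~\ref{thm:hell} builds a randomized analogue of the fast decreasing polynomials of Ivanov and Totik (1990). Its converse part is a version of the classical closure criterion for rational functions (Achieser, 1956).

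\paragraph{Roadmap.}
Section~\ref{sec:setup} gives the setting, and Section~\ref{sec:idea} explains where \eqref{eq:norm} comes from. Section~\ref{sec:theory} states the general bound and applies it to AOI. Section~\ref{sec:boundary} gives the necessary and sufficient conditions, and Section~\ref{sec:conclusion} notes what remains open. The Appendix contains the proofs.

\section{Setup and motivating example}\label{sec:setup}

\subsection{Model, distances, and dimension}

Given $X=x$ and $A=\alpha\in\A$, the outcomes $Y_1,\dots,Y_T$ of a unit are independent and take values in finite sets, with known probabilities $f_t(y\,|\,x,\alpha)$. Units are independent. We condition on the covariates and usually suppress $x$. Write $\E_\alpha$ for expectation given $A=\alpha$, let $p_t(\alpha)$ be the vector $(f_t(y\,|\,\alpha))_y$, and let $p(\alpha)$ stack these vectors. Define
\[
\delta_t(\alpha,\alpha')=\|p_t(\alpha)-p_t(\alpha')\|_1,\qquad
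D_n(\alpha,\alpha')=\big\|(\delta_t(\alpha,\alpha'))_{t\le T}\big\|_{(L)} .
\]
Then $D_1=(\sum_t\delta_t^2)^{1/2}$ and $D_1\le D_n\le\sqrt L\,D_1$. For $L\ge T$ we have $D_n=D_\infty:=\sum_t\delta_t$. By convex duality,
\begin{equation}\label{eq:dual}
\|v\|_{(L)}=\min\big\{\|v'\|_1+\sqrt L\,\|v''\|_2:\ v=v'+v''\big\}.
\end{equation}

A set is $r$-separated if its pairwise distances exceed $r$. Our only further restriction on the likelihood is that heterogeneity has finite metric dimension.

\begin{assumption}\label{ass:dim}
There is an integer $d$ such that, for $D\in\{D_1,D_n\}$, $r>0$ and $s\ge1$, every $r$-separated subset of a $D$-ball of radius $sr$ has at most $(2s)^d$ points.
\end{assumption}

\begin{remark}[Dynamic models]
If outcomes are first-order Markov given $(X,A)$, the odd-period outcomes are independent given the even-period outcomes. Since $\pi_0$ is unrestricted, the latter can be appended to $X$. The resulting conditional model, with its own distances, has the form above.
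\end{remark}

\subsection{Random-coefficient binary choice model}

The main example is
\begin{equation}\label{eq:rc}
Y_{it}=\mathbf 1\{x_t^\top A_i\ge U_{it}\},\qquad A_i\in\R^{d_a},
\end{equation}
where the $U_{it}$ are i.i.d.\ with distribution function $F$ and independent of $A_i$. We call the link $F$ \emph{regular} if it has a continuous, strictly positive density.

\begin{lemma}\label{lem:dim}
Assumption~\ref{ass:dim} holds, with $d$ independent of $n$, $T$ and the covariate path, in each of the following cases.
\begin{enumerate}[(a)]
\item Outcomes are binary, $\A\subset\R$, and each $f_t(1\,|\,\alpha)$ is monotone in $\alpha$.
\item $\A$ is arbitrary, $f_t(y\,|\,x,\alpha)=\tilde f(y\,|\,x_t,\alpha)$, and $y$ and $x_t$ take a bounded number of values.
\item The model is \eqref{eq:rc} with a regular link, and $\max_t|x_t^\top\alpha|\le\bar s$ on $\A$ for a fixed $\bar s$.
\end{enumerate}
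In \eqref{eq:rc} with a regular link and $\A=\R^{d_a}$, the bound in Assumption~\ref{ass:dim} still holds for all balls whose center satisfies the inequality in (c).
\end{lemma}

\section{Average effect estimation as a frequency problem}\label{sec:idea}

Let $\mathbf e(Y_t)$ be the indicator vector of $Y_t$. For a point $a\in\A$ and a frequency vector $\xi=(\xi_t)_t$, independence gives
\[
\E_\alpha\prod_t\big(1+\ii\langle\xi_t,\mathbf e(Y_t)-p_t(a)\rangle\big)=\prod_t\big(1+\ii\langle\xi_t,p_t(\alpha)-p_t(a)\rangle\big).
\]
When the $\xi_t$ are small, the right-hand side is $e^{\ii\langle\xi,p(\alpha)-p(a)\rangle}$ up to a factor $\exp\{O(\sum_t\|\xi_t\|_\infty^2\delta_t^2)\}$. A pilot estimate $a$ can achieve $\sum_t\delta_t^2=O_P(1)$ even when it is inconsistent for $\alpha$. The distortion is therefore controlled by bounding each $\xi_t$ separately.

The statistic on the left has modulus at most $\exp(2\sum_t\|\xi_t\|_\infty^2)$. Averaging over $n$ units absorbs this when $\sum_t\|\xi_t\|_\infty^2$ is a small multiple of $\log n$. These two constraints are those in \eqref{eq:norm}: the first controls the bias and the second the variance. The remaining work is to synthesize a general $\mu$ from such frequencies, with constants that do not depend on $T$.

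\section{Finite-sample theory}\label{sec:theory}

\subsection{Bias and variance}

We measure the roughness of the target by a number $\ell$ such that
\begin{equation}\label{eq:lip}
|\mu(\alpha)-\mu(\alpha')|\le\ell\,\{1+D_n(\alpha,\alpha')\}\qquad\text{for all }\alpha,\alpha'\in\A .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:dim} and \eqref{eq:lip} hold. There is a function $w$ of $Y=(Y_1,\dots,Y_T)$ such that, for all $\alpha\in\A$,
\[
|\E_\alpha w(Y)-\mu(\alpha)|\le C\ell,\qquad \E_\alpha\{w(Y)-\mu(\alpha)\}^2\le Cn\ell^2,
\]
where $C$ depends only on $d$. Hence, if the conditions hold at covariate values $x_1,\dots,x_n$ with a common $d$ and constants $\ell(x_i)$, then for all $\alpha_1,\dots,\alpha_n$,
\[
\E\Big\{\frac1n\sum_{i=1}^nw(Y_i,x_i)-\frac1n\sum_{i=1}^n\mu(x_i,\alpha_i)\Big\}^2\le\frac{C^2+C}{n}\sum_{i=1}^n\ell(x_i)^2 .
\]
\end{theorem}

For example, suppose $\mu$ is Lipschitz and $\delta_t(\alpha,\alpha')\ge\sigma|\alpha-\alpha'|$ for all $t$. The error is then at most of order $\sigma^{-1}\max\{1/T,1/\sqrt{TL}\}$. In any model satisfying the conditions with $L\ge T$, the identified set for $\E[\mu(X,A)\,|\,X=x]$ has width at most $2C\ell$.

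\subsection{Implications for the AOI estimator}

The function $w$ need not be computed. Let $\pi_{\rm prior}(\cdot\,|\,x)$ be a prior under which every outcome has positive probability. Put $(\mathbf Kw)(\alpha)=\E_\alpha w(Y)$, and let $\mathbf K^*$ take posterior means. The $q$-th iterate $\widehat\mu^{(q)}$ of BDPW is the sample mean of $w^{(q)}=\sum_{r=0}^q(I-\mathbf K^*\mathbf K)^r\mathbf K^*\mu$.

\begin{corollary}\label{cor:aoi}
Let the units be i.i.d., let $|\mu|\le1$ and $\pi_0\le R\,\pi_{\rm prior}$, and let the conditions of Theorem~\ref{thm:main} hold for every $x$ with a common $d$.
\begin{enumerate}[(i)]
\item $\E(\widehat\mu^{(n-1)}-\mu_0)^2\le CR\,\{\E\,\ell(X)^2+1/n\}$.
\item If the conditions hold with $D_n=D_\infty$, and $\pi_0/\pi_{\rm prior}$ also satisfies \eqref{eq:lip} with constant $\ell_\pi(x)$, then the absolute bias of $\widehat\mu^{(\infty)}$ is at most $C\,\E[\ell(X)\ell_\pi(X)]$.
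\end{enumerate}
\end{corollary}

Part (ii) supplies rates for the double robustness formula of BDPW in models with covariates.

\section{The boundary of regime (C)}\label{sec:boundary}

\subsection{Weak covariate variation}

Consider \eqref{eq:rc} with $A_i$ i.i.d.\ from $\pi_0$ on $\R^{d_a}$. The covariates are nonrandom with $|x_t|\le2$, and both they and $T$ may change with $n$. Define
\[
V_n=\min_{|v|=1}\big\|(x_t^\top v)_{t\le T}\big\|_{(1+\log n)} .
\]
We call $\mu$ \emph{estimable} if there are estimators with $\sup_{\pi_0\in\Pi}\E|\widehat\mu-\mu_0|\to0$ as $n\to\infty$ for every tight family $\Pi$.

\begin{theorem}\label{thm:rc}\
\begin{enumerate}[(i)]
\item If $V_n\to\infty$, every bounded continuous $\mu$ is estimable under every regular link. If $A_i$ lies in a known bounded set and $\mu$ is Lipschitz, root mean squared error $C(V_n^{-1}+n^{-1/2})$ is attainable for all $n$ and $T$.
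\item There is a regular link $F_*$ such that, for every design with $V_n\not\to\infty$, some bounded Lipschitz $\mu$ is not estimable. Under $F_*$, for every $n$, $T$ and design, there is also a $1$-Lipschitz $\mu$ supported in the unit ball with
\[
\inf_{\widehat\mu}\sup_{\pi_0}\E|\widehat\mu-\mu_0|\ge c/\max(V_n,1),
\]
where $c>0$ is an absolute constant.
\item If $x_t=(1,X_t)^\top$ with $|X_t|\le1$, then $V_n\le\|(X_t-\bar X)_t\|_{(1+\log n)}\le6V_n$.
\end{enumerate}
\end{theorem}

For $d_a=1$, Theorem~\ref{thm:main} applies on all of $\R$ by Lemma~\ref{lem:dim}(a). It gives $\ell\le C/V_n$ for every $1$-Lipschitz $\mu$ supported in $[-1,1]$. Part (ii) therefore shows that the norm \eqref{eq:norm} is exactly right for every $n$, $T$ and design with $V_n\ge1$.

Necessity in part (ii) refers to the class of all regular links, and a particular link may allow more in a particular design. In the leading example of BDPW, the condition is necessary for their own link and target.

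\begin{corollary}\label{cor:block}
Let $F=\Lambda$ be logistic and $x_t=(1,c_T\mathbf 1\{t>T/2\})^\top$, with $T$ even, $0<c_T\le1$ and $n,T\to\infty$. Then $\mu(\alpha)=\Lambda(\alpha_1+\alpha_2)$ is estimable if and only if
\[
Tc_T\to\infty\qquad\text{and}\qquad Tc_T^2\log n\to\infty .
\]
\end{corollary}

\subsection{Rare events}

Information also stays bounded when outcome probabilities drift to zero or one. Total variation then understates what can be identified. Let outcomes be binary, let $\A\subset\R$ be an interval, and let each $F_t(\alpha)=f_t(1\,|\,\alpha)$ be nondecreasing and otherwise arbitrary. Put
\[
\vartheta_t=2\arcsin\sqrt{F_t},\qquad\Theta_T=\sum_{t=1}^T\vartheta_t .
\]
The Hellinger distance in period $t$ is $h_t(\alpha,\alpha')=2\sin(|\vartheta_t(\alpha)-\vartheta_t(\alpha')|/4)$. In smooth models, $\Theta_T'$ is the sum over periods of the square roots of the Fisher informations.

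\begin{theorem}\label{thm:hell}\
\begin{enumerate}[(i)]
\item If $|\mu(\alpha)-\mu(\alpha')|\le\ell\{1+|\Theta_T(\alpha)-\Theta_T(\alpha')|\}$ for all $\alpha,\alpha'$, there is a function $w$ with $\sup_\alpha|\E_\alpha w(Y)-\mu(\alpha)|\le C\ell$, where $C$ is an absolute constant.
\item If $\sum_{t=1}^\infty h_t(\alpha,\alpha')=\infty$ for all $\alpha\ne\alpha'$, the law of $(Y_1,Y_2,\dots)$ determines the distribution of $A$.
\item For $F_t(\alpha)=\Lambda(\alpha+z_t)$ on $\A=\R$, the condition in (ii) reads $\sum_te^{-|z_t|/2}=\infty$. If it fails, two different distributions of $A$ generate the same law of $(Y_1,Y_2,\dots)$.
\end{enumerate}
\end{theorem}

Take a logit model with trend $z_t=-\beta\log t$. The fixed effect is consistently estimable if and only if $|\beta|\le1$, while its distribution is identified if and only if $|\beta|\le2$. In a probit model with index $\alpha-\sqrt{2\beta\log t}$, we have $h_t=t^{-\beta/2+o(1)}$. For $1<\beta<2$ the distribution is again identified although the fixed effect cannot be estimated.

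\section{Conclusion}\label{sec:conclusion}

Regime (C) does not depend on analyticity or on repeated covariate values. Within one unit, weak signals add up in squares. A large cross-section allows them to add up in absolute value, and $\log n$ determines how much of this gain is available.

Our rates concern Lipschitz targets, and smooth targets in smooth models can admit faster ones. The constants are not meant for numerical use. We have not determined the dependence on $n$ in the rare-event setting of Theorem~\ref{thm:hell}.

\appendix
\section{Proofs}

Constants $C,c>0$ may change from line to line. They never depend on $n$, $T$ or the design. An $r$-net is a maximal $r$-separated set. It is finite because $p(\A)$ is bounded, and every point is within distance $r$ of it. Summing over dyadic shells, Assumption~\ref{ass:dim} gives, for any $r$-separated set $\N$,
\begin{equation}\label{eq:sum}
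\sum_{o\in\N}\{1+D(\alpha,o)/r\}^{-d-1}\le C .
\end{equation}

Fix an even $C^\infty$ density $\chi$ supported in $[-1/2,1/2]$. Let $\phi$ be the characteristic function of the density proportional to $(\chi*\chi)(s)e^{-s^2}$. On $\R$, $\phi$ is even and satisfies $\phi(s)\ge1-s^2/2$. It is strictly positive, being a multiple of the convolution of $\widehat\chi^{\,2}$ with a Gaussian. Integrating by parts $N$ times gives, for $z\in\mathbb C$ and $j\ge0$,
\begin{equation}\label{eq:phi}
|\phi^{(j)}(z)|\le e^{|\operatorname{Im}z|}\min\{1,\ C_N2^j(1+|z|)^{-N}\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dim}}

In case (b), $p(\A)$ lies in a normed space of bounded dimension, and the usual volume bound applies. In the other cases write $F_t(\alpha)=f_t(1\,|\,\alpha)$, and let $\mathcal E$ be an $r$-separated subset of a ball with center $o$ and radius $sr$. The argument works for any $L\ge1$.

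We first find a vector $e$ with $\delta_t(\alpha,o)\le e_t$ on $\mathcal E$ and $\|e\|_{(L)}\le Csr$. In case (a), take $e_t=\delta_t(\min\mathcal E,o)+\delta_t(\max\mathcal E,o)$. In model \eqref{eq:rc} with $\max_t|x_t^\top o|\le\bar s$, regularity gives
\begin{equation}\label{eq:index}
\delta_t(\alpha,o)\asymp\min\{1,|x_t^\top(\alpha-o)|\}\qquad\text{for all }\alpha\in\R^{d_a}.
\end{equation}
Among the vectors $\alpha-o$, $\alpha\in\mathcal E$, choose a basis $(v_j)$ of their span with maximal volume. By Cramer's rule, every $\alpha-o$ has coordinates in $[-1,1]$ in this basis. So $e_t=C\sum_j\delta_t(o+v_j,o)$ works.

Let $z_\alpha(t)=2\{F_t(\alpha)-F_t(o)\}/e_t\in[-1,1]$, with $0/0=0$. Split $e=e'+e''$ optimally in \eqref{eq:dual}. Let $Q$ be the average of the probability vectors proportional to $|e'_t|$ and to $(e''_t)^2$, choosing either arbitrarily if its weights vanish. By \eqref{eq:dual} and the Cauchy--Schwarz inequality,
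\[
D(\alpha,\alpha')\le\sqrt2\,\|e\|_{(L)}\|z_\alpha-z_{\alpha'}\|_{L^2(Q)} .
\]
Hence the $z_\alpha$ are $(Cs)^{-1}$-separated in $L^2(Q)$. For each $t$, $z_\alpha(t)$ is a nondecreasing function of a linear form in $\alpha$. The class is therefore VC-subgraph, with index bounded in terms of the dimension of $\alpha$. Such a class of $[-1,1]$-valued functions has $\epsilon$-packing numbers at most $(C/\epsilon)^C$ in every $L^2(Q)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Thus $|\mathcal E|\le(2s)^d$ for a suitable $d$. \qed

\subsection{Proofs of the results of Section~\ref{sec:theory}}

\subsubsection{Notation}

Until the end of the proof of Theorem~\ref{thm:main}, we normalize $\ell=1$. Fix $\tau=10^{-3}$. Let $\Xi_L$ be the convex set of $\xi=(\xi_t)_t$ with $\max_t\|\xi_t\|_\infty\le1$ and $\sum_t\|\xi_t\|_\infty^2\le L$, so that
\[
D_n(\alpha,\alpha')=\max_{\xi\in\Xi_L}\langle\xi,p(\alpha)-p(\alpha')\rangle .
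\]
Let $\mathcal B_\lambda$ consist of the real functions $g(z)=\int e^{\ii\langle\xi,z\rangle}\sigma(\dd\xi)$, where $\sigma$ is a finite complex measure on $\lambda\Xi_L$. Write $\|g\|_*$ for the total variation of $\sigma$. With $\beta$ ranging over all multi-indices, including zero, put
\[
|g|_{\alpha,\lambda}=\sup_\beta\,(2\lambda)^{-|\beta|}\,|\partial^\beta g(p(\alpha))| .
\]
This seminorm is nonincreasing in $\lambda$. If $g\in\mathcal B_\lambda$ and $g'\in\mathcal B_{\lambda'}$, then $gg'\in\mathcal B_{\lambda+\lambda'}$ and $\|gg'\|_*\le\|g\|_*\|g'\|_*$. Leibniz's rule gives
\begin{equation}\label{eq:leib}
|gg'|_{\alpha,\lambda+\lambda'}\le|g|_{\alpha,\lambda}\,|g'|_{\alpha,\lambda'} .
\end{equation}

We repeatedly use the following construction. Take finite sets $\N_1,\dots,\N_m\subset\A$, functions $b_{ko}$ for $o\in\N_k$, and constants $\gamma$ and $\mu^\circ$. Define
\begin{equation}\label{eq:glue}
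S_k=\gamma\sum_{o\in\N_k}b_{ko},\quad P_k=\prod_{l<k}(1-S_l),\quad g=\sum_{k=1}^m\gamma P_k\sum_{o\in\N_k}\mu(o)b_{ko}+\mu^\circ P_{m+1}.
\end{equation}
Since $\sum_{k\le m}S_kP_k+P_{m+1}=1$, for every $\alpha$ we have
\begin{equation}\label{eq:glue2}
g-\mu(\alpha)=\sum_{k=1}^m\gamma P_k\sum_{o\in\N_k}\{\mu(o)-\mu(\alpha)\}b_{ko}+\{\mu^\circ-\mu(\alpha)\}P_{m+1}.
\end{equation}

\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{lem:bump}
For $o\in\A$ and $\lambda\in(0,1]$ there is a nonnegative $b\in\mathcal B_\lambda$ with $\|b\|_*\le1$ such that $b(p(\alpha))\ge1/2$ if $\lambda D_n(\alpha,o)\le1$, and
\[
|b|_{\alpha,\lambda}\le C\{1+\lambda D_n(\alpha,o)\}^{-d-2}\qquad\text{for all }\alpha\in\A .
\]
\end{lemma}

\begin{proof}
For $k\ge1$, take a $(2^{k-1}/\lambda)$-net $\{\alpha_{kj}\}_j$ of the shell $\{2^k<\lambda D_n(\cdot,o)\le2^{k+1}\}$. It has at most $8^d$ points, and only finitely many shells are nonempty. Choose $\xi_{kj}\in\Xi_L$ with $\langle\xi_{kj},p(\alpha_{kj})-p(o)\rangle=D_n(\alpha_{kj},o)$. With $a_k=(2\cdot8^dk^2)^{-1}$, set
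\[
b(z)=\prod_{k,j}\phi\big(a_k\lambda\langle\xi_{kj},z-p(o)\rangle\big).
\]
Because $\sum_{k,j}a_k\le1$, we have $b\in\mathcal B_\lambda$, and clearly $\|b\|_*\le1$. If $\lambda D_n(\alpha,o)\le1$, then $b(p(\alpha))\ge1-\sum_{k,j}a_k^2/2\ge1/2$.

By \eqref{eq:phi}, each factor has $|\cdot|_{\alpha,a_k\lambda}\le1$. If $\alpha$ lies in shell $k$, then $\lambda\langle\xi_{kj},p(\alpha)-p(o)\rangle\ge2^{k-1}$ for some $j$. That factor has seminorm at most $C(a_k2^{k-1})^{-d-3}\le C2^{-k(d+2)}$. Now apply \eqref{eq:leib}.
\end{proof}

\begin{lemma}\label{lem:approx}
For $a\in\A$, let $\A(a)=\{\alpha:D_1(\alpha,a)\le\sqrt L\}$. There is $g_a\in\mathcal B_\tau$ with $|g_a-\mu(\alpha)|_{\alpha,\tau}\le C$ for all $\alpha\in\A(a)$, and $\|g_a-\mu(a)\|_*\le\exp\{C\log^2(2L)\}$.
\end{lemma}

\begin{proof}
Let $\lambda_k=\tau/(2k^2)$, so that $\sum_k\lambda_k\le\tau$. Let $\N_k$ be a $(1/\lambda_k)$-net of $\A(a)$ for $D_n$, and take $b_{ko}\in\mathcal B_{\lambda_k}$ from Lemma~\ref{lem:bump}. Define $g_a$ by \eqref{eq:glue} with $\mu^\circ=\mu(a)$. By \eqref{eq:sum}, we can choose $\gamma=\gamma(d)\in(0,1]$ so that $|S_k|_{\alpha,\lambda_k}\le1/2$ for all $\alpha\in\A$.

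For $\alpha\in\A(a)$ we also have $S_k(p(\alpha))\ge\gamma/2$, and hence $|1-S_k|_{\alpha,\lambda_k}\le1-\gamma/2$. Moreover, $|\mu(o)-\mu(\alpha)|\le\lambda_k^{-1}\{1+\lambda_kD_n(\alpha,o)\}$ and $D_n(\alpha,a)\le L$. So \eqref{eq:sum}, \eqref{eq:leib} and \eqref{eq:glue2} give
\[
|g_a-\mu(\alpha)|_{\alpha,\tau}\le C\sum_{k\le m}\lambda_k^{-1}(1-\gamma/2)^{k-1}+(1+L)(1-\gamma/2)^m .
\]
This is bounded for $m=\lceil C\log(2L)\rceil$. Finally, $|\N_k|\le(2L)^d$, so \eqref{eq:glue2} at $\alpha=a$ gives $\|g_a-\mu(a)\|_*\le m(1+L)\{1+(2L)^d\}^m$.
\end{proof}

Let $B_1,\dots,B_T$ be independent fair coins in $\{0,1\}$, independent of $Y$. Let $Z$ consist of the coins and of the $Y_t$ with $B_t=0$. Let $\M$ be a $1$-net of $\A$ for $D_1$.

\begin{lemma}\label{lem:pilot}
There is $\hat a=\hat a(Z)\in\M$ with $\PP_\alpha(\hat a=a)\le C\exp\{-D_1(a,\alpha)^2/512\}$ for all $a\in\M$ and $\alpha\in\A$.
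\end{lemma}

\begin{proof}
Put $\hat p_t=2(1-B_t)\mathbf e(Y_t)$, which has mean $p_t(\alpha)$. For $\xi\in\Xi_1$, Hoeffding's inequality gives $\PP_\alpha(\langle\xi,\hat p-p(\alpha)\rangle\ge s)\le e^{-s^2/8}$. For $a\ne a'$ in $\M$, choose $\xi_{aa'}=-\xi_{a'a}\in\Xi_1$ with $\langle\xi_{aa'},p(a)-p(a')\rangle=D_1(a,a')$. Say that $a$ \emph{beats} $a'$ if $\langle\xi_{aa'},\hat p-\{p(a)+p(a')\}/2\rangle\ge0$. In each pair, at least one point beats the other. If $a_0\in\M$, $D_1(a_0,\alpha)\le1$ and $D_1(a,a_0)\ge4$, then
\begin{equation}\label{eq:beat}
\PP_\alpha(a\text{ beats }a_0)\le\exp\{-D_1(a,a_0)^2/128\}.
\end{equation}
Let $\rho(a)$ be the largest $D_1$-distance from $a$ to a point that beats it, or zero if there is none. By \eqref{eq:beat} and \eqref{eq:sum},
\begin{equation}\label{eq:rho}
\PP_\alpha\{\rho(a_0)\ge r\}\le Ce^{-r^2/256}\qquad(r\ge0).
\end{equation}
Let $\hat a$ minimize $\rho$. Then $D_1(\hat a,a_0)\le\max\{\rho(\hat a),\rho(a_0)\}=\rho(a_0)$, and the claim follows.
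\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1 (Construction and second moment).}
For $a\in\M$, let $\sigma_a$ be the measure of $g_a$, and put $v_t=2B_t\{\mathbf e(Y_t)-p_t(a)\}$. With $\nabla_t$ the gradient in the coordinates of period $t$, define the real statistic
\[
W_a=\Big[\prod_t(1+\langle v_t,\nabla_t\rangle)g_a\Big](p(a))=\int e^{\ii\langle\xi,p(a)\rangle}\prod_t(1+\ii\langle\xi_t,v_t\rangle)\,\sigma_a(\dd\xi).
\]
Since $\|v_t\|_1\le4$, the last product has modulus at most $e^{8\tau^2L}$. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:sup}
|W_a-\mu(a)|\le Ce^{9\tau^2L}.
\end{equation}
Let $w(Y)$ be the average of $W_{\hat a}$ over the coins. We have $|W_{\hat a}-\mu(\alpha)|\le Ce^{9\tau^2L}+1+\sqrt L\,D_1(\hat a,\alpha)$. Lemma~\ref{lem:pilot}, \eqref{eq:sum} and Jensen's inequality give $\E_\alpha\{w-\mu(\alpha)\}^2\le Ce^L\le Cn$.

\medskip\noindent
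\textbf{Step 2 (Error at a fixed pilot value).}
Fix $a$ and $\alpha$, and let $M_a=\E_\alpha[W_a\,|\,Z]-\mu(\alpha)$. We claim that
\begin{equation}\label{eq:Ma}
(\E M_a^2)^{1/2}\le C\exp\{74\tau^2D_1(a,\alpha)^2\}.
\end{equation}
If $\alpha\notin\A(a)$, then $L<D_1(a,\alpha)^2$, and the claim follows from \eqref{eq:sup} and \eqref{eq:lip}.

Otherwise, let $\tilde g=g_a-\mu(\alpha)$ have measure $\tilde\sigma$, and put $u_t=p_t(\alpha)-p_t(a)$ and $s_t=\ii\langle\xi_t,u_t\rangle$. Given $Z$, the $v_t$ are independent with means $2B_tu_t$. Hence
\[
M_a=\int e^{\ii\langle\xi,p(\alpha)\rangle}\prod_t(1+2B_ts_t)e^{-s_t}\,\tilde\sigma(\dd\xi).
\]
Squaring and averaging over the coins gives
\[
\E M_a^2=\iint e^{\ii\langle\xi+\xi',p(\alpha)\rangle}\prod_t\Psi(s_t,s_t')\,\tilde\sigma(\dd\xi)\tilde\sigma(\dd\xi'),
\]
where $s_t'=\ii\langle\xi_t',u_t\rangle$ and $\Psi(s,s')=(1+s+s'+2ss')e^{-s-s'}$. The power series $\sum\Psi_{jk}s^js'^k$ has constant term one and no linear terms, and $\sum|\Psi_{jk}|\le5e^2<37$. Thus $\sum|\Psi_{jk}|r^{j+k}\le1+37r^2$ for $0\le r\le1$.

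Expand the product and integrate term by term, which is allowed because $\tilde\sigma$ has compact support. Each monomial satisfies
\[
\Big|\int e^{\ii\langle\xi,p(\alpha)\rangle}\prod_ts_t^{j_t}\,\tilde\sigma(\dd\xi)\Big|=\Big|\Big[\prod_t\langle u_t,\nabla_t\rangle^{j_t}\tilde g\Big](p(\alpha))\Big|\le|\tilde g|_{\alpha,\tau}\prod_t(2\tau\delta_t)^{j_t},
\]
where $\delta_t=\delta_t(\alpha,a)\le2$. Therefore
\begin{equation}\label{eq:Ma2}
\E M_a^2\le|\tilde g|_{\alpha,\tau}^2\prod_t(1+148\tau^2\delta_t^2),
\end{equation}
and Lemma~\ref{lem:approx} gives \eqref{eq:Ma}.

\medskip\noindent
\textbf{Step 3 (Bias).}
Since $\hat a$ is a function of $Z$, the Cauchy--Schwarz inequality gives
\[
|\E_\alpha w-\mu(\alpha)|=\Big|\sum_{a\in\M}\E_\alpha[\mathbf 1\{\hat a=a\}M_a]\Big|\le C\sum_{a\in\M}\exp\Big\{\Big(74\tau^2-\frac1{1024}\Big)D_1(a,\alpha)^2\Big\}.
\]
The coefficient in the exponent is negative, so the sum is bounded by \eqref{eq:sum}. The final display of the theorem follows by adding squared bias and variance. \qed

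\subsubsection{Proof of Corollary~\ref{cor:aoi}}

This is the standard analysis of Landweber iteration. Fix $x$, and use the $L^2$ norms of the prior and of the prior predictive distribution. Then $\mathbf K$ is a contraction with adjoint $\mathbf K^*$. Theorem~\ref{thm:main} gives $\mu=\mathbf Kw+b$ with $\|b\|\le C\ell$ and $\|w\|\le1+C\sqrt n\,\ell$.

We have $\mu-\mathbf Kw^{(n-1)}=(I-\mathbf K\mathbf K^*)^n\mu$. Every singular value $s\in(0,1]$ satisfies $s(1-s^2)^n\le n^{-1/2}$ and $\{1-(1-s^2)^n\}/s\le n^{1/2}$. Hence
\[
\|\mu-\mathbf Kw^{(n-1)}\|\le\|b\|+n^{-1/2}\|w\|,\qquad\|w^{(n-1)}\|\le\|w\|+n^{1/2}\|b\|.
\]
Passing from the prior to $\pi_0$ multiplies squared norms by at most $R$. Averaging over $X$ gives (i).

As $q\to\infty$, $\mu-\mathbf Kw^{(q)}$ tends to the projection $\mu_\perp$ of $\mu$ on the orthogonal complement of the range of $\mathbf K$. As in Theorem 1 of BDPW, the conditional bias is $-\langle\mu_\perp,(\pi_0/\pi_{\rm prior})_\perp\rangle$. By Theorem~\ref{thm:main}, the two residuals have norms at most $C\ell$ and $C\ell_\pi$. This gives (ii). \qed

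\subsection{Proofs of Theorem~\ref{thm:rc} and Corollary~\ref{cor:block}}

\subsubsection{Auxiliary lemmas}

Unbounded coefficients require a local version of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{ass:dim} holds for balls centered in $\A_0\subset\A$. Let $\mu$ satisfy \eqref{eq:lip}, with $|\mu|\le1$ and $\mu=0$ outside $\A_0$. For every $\epsilon>0$ there is $w$ with $|w|\le C'n^{1/4}$ and
\[
\sup_{\alpha\in\A}|\E_\alpha w-\mu(\alpha)|\le\epsilon+C'(\ell+n^{-c}),
\]
where $C'$ depends only on $d$ and $\epsilon$.
\end{lemma}

\begin{proof}
A ball that meets $\A_0$ lies in a ball of twice the radius centered in $\A_0$. So \eqref{eq:sum} holds for all $\alpha$ when $\N\subset\A_0$. Lemma~\ref{lem:bump} holds for $o\in\A_0$, and \eqref{eq:rho} holds for $a_0\in\A_0$.

Choose $\M$ to contain a $1$-net $\M_0$ of $\A_0$. Let $\hat a$ be the first $a\in\M_0$ with $\rho(a)<r$, and use the statistic zero if there is none. By \eqref{eq:rho}, we can fix $r\ge4$ so that this default has probability at most $\epsilon/2$ for $\alpha\in\A_0$. For $\alpha\notin\A_0$ it causes no error.

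For any $\alpha$, take $a_0\in\M$ with $D_1(a_0,\alpha)\le1$. If $\hat a=a$ and $D_1(a,a_0)\ge r$, then $a$ beats $a_0$. By \eqref{eq:beat}, the bound of Lemma~\ref{lem:pilot} holds with a constant depending on $r$.

Construct $g_a$ as in Lemma~\ref{lem:approx}, but with nets of $\A(a)\cap\A_0$, with $\mu^\circ=0$, and with $m$ fixed. Then $|W_a|\le C_me^{9\tau^2L}$. For $\alpha\in\A(a)$, \eqref{eq:glue2} gives
\[
|g_a-\mu(\alpha)|_{\alpha,\tau}\le Cm^3\ell+(1-\gamma/2)^m .
\]
Indeed, $|1-S_k|_{\alpha,\lambda_k}\le1$ for every $\alpha$, and the last term of \eqref{eq:glue2} vanishes if $\alpha\notin\A_0$.

Now repeat Step 3, using \eqref{eq:Ma2}. The terms with $\alpha\in\A(a)$ sum to at most $C_r\{m^3\ell+(1-\gamma/2)^m\}$. The others sum to at most $C_{r,m}e^{9\tau^2L-L/2048}$. Choose $m$ so that $C_r(1-\gamma/2)^m\le\epsilon/2$.
\end{proof}

Let $q=\phi/\int\phi$, and let $F_*$ be the distribution function with density $q$. It is a regular link, extends to an entire function, and has $F_*(0)=1/2$.

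\begin{lemma}\label{lem:lower}
There is an absolute constant $C_0\ge2$ with the following property. In \eqref{eq:rc} with $F=F_*$, let $v\in\R^{d_a}$, $V=\max\{1,\|(x_t^\top v)_t\|_{(L)}\}$ and $\omega\ge C_0V$. Let $\pi_\pm$ be the law of $Sv$, where $S$ has density $\{1\pm\sin(\omega s)\}q(s)$. Then the laws of the whole sample under $\pi_+$ and $\pi_-$ are within total variation distance $1/2$.
\end{lemma}

\begin{proof}
We first show that, for real $s$ and $y$,
\begin{equation}\label{eq:strip}
|F_*(s+\ii y)|+|1-F_*(s+\ii y)|\le\exp\{C\min(|y|,y^2)\}.
\end{equation}
For $|y|\ge1$, integrate \eqref{eq:phi} vertically. For $|y|\le1$, we have $F_*(s+\ii y)=F_*(s)+\ii yq(s)+O(y^2)$ uniformly in $s$. Thus $|F_*(s+\ii y)|\le F_*(s)+y^2q(s)^2/\{2F_*(s)\}+Cy^2$. Here $q(s)^2=\int_{-\infty}^s2qq'\le CF_*(s)$. The same argument applies to $1-F_*$, which proves \eqref{eq:strip}.

Put $k_t=x_t^\top v$ and $\eta=L/V$, and split $k=k'+k''$ optimally in \eqref{eq:dual}. Since $\min\{|a+b|,(a+b)^2\}\le2|a|+4b^2$,
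\[
\sum_t\min(\eta|k_t|,\eta^2k_t^2)\le2\eta V+4\eta^2V^2/L=6L .
\]
By \eqref{eq:strip}, the likelihood of one unit satisfies $\sum_y|f(y\,|\,zv)|\le e^{CL}$ for $0\le\operatorname{Im}z\le\eta$. The two probabilities of an outcome $y$ differ by
\[
2\operatorname{Im}\int_\R e^{\ii\omega s}q(s)f(y\,|\,sv)\,\dd s .
\]
By \eqref{eq:phi} with $N=2$, we may move the path of integration to $\operatorname{Im}z=\eta$. The absolute differences then sum to at most $C\exp\{-(\omega-1)\eta+CL\}$. For large $C_0$ this is at most $e^{-L}\le1/n$. Total variation is subadditive over the $n$ units.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rc}}

(i) Let $\A_0$ be bounded. For $o\in\A_0$ and any $\alpha$, \eqref{eq:index} gives
\[
D_n(\alpha,o)\ge cV_n\min\{1,|\alpha-o|\}.
\]
Thus \eqref{eq:lip} holds with $\ell=C/V_n$ for a Lipschitz function on $\A_0$. It also holds on $\R^{d_a}$ for a Lipschitz function that vanishes outside $\A_0$. The rate statement follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dim}.

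Now let $\mu$ be continuous with $|\mu|\le1$. Choose compactly supported Lipschitz functions $\mu_j$ with $|\mu_j|\le1$ and $|\mu_j-\mu|\le1/j$ on $\{|\alpha|\le j\}$. By Lemmas~\ref{lem:dim} and~\ref{lem:local}, for all large $n$ there is an estimator of $\int\mu_j\,\dd\pi_0$ with mean absolute error at most $2/j$ under every $\pi_0$. Its mean absolute error for $\mu_0$ is at most $3/j+2\pi_0(|A|>j)$. Let $j$ increase slowly with $n$.

(ii) Apply Lemma~\ref{lem:lower} to a unit vector $v$ attaining $V_n$, with $\omega=C_0\max(V_n,1)$. The function $\mu(\alpha)=(2\omega)^{-1}(1-|\alpha|)_+\sin(\omega v^\top\alpha)$ is $1$-Lipschitz. Its means under $\pi_+$ and $\pi_-$ differ by
\[
\omega^{-1}\int(1-|s|)_+\sin^2(\omega s)q(s)\,\dd s\ge c/\omega .
\]
By Le Cam's two-point bound, every estimator has mean absolute error at least a quarter of this difference under $\pi_+$ or $\pi_-$.

If $V_n\not\to\infty$, pass to a subsequence on which $V_n$ is bounded and the minimizers $v_n$ converge to some $v$. Fix one large $\omega$, and define $\mu$ using $v$. The laws $\pi_\pm$ built from $v_n$ converge weakly, so they form a tight family. The difference of the means has a positive limit, so $\mu$ is not estimable.

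(iii) Let $N=\|(X_t-\bar X)_t\|_{(L)}$. Taking $v$ proportional to $(-\bar X,1)$ gives $V_n\le N$. For any unit vector $v$, put $k_t=v_1+v_2X_t$. The norm is permutation invariant, so replacing all entries of $k$ by their mean does not increase it. As $|X_t-\bar X|\le2$, it follows that $|v_2|N\le2\|k\|_{(L)}$ and $|v_1+v_2\bar X|N\le2\|k\|_{(L)}$. Since $1\le|v_1+v_2\bar X|+2|v_2|$, we obtain $N\le6\|k\|_{(L)}$. \qed

\subsubsection{Proof of Corollary~\ref{cor:block}}

Here $\|(X_t-\bar X)_t\|_{(L)}=\frac12c_T\min(T,\sqrt{TL})$, so Theorem~\ref{thm:rc} gives sufficiency. If the condition fails, this quantity is bounded along a subsequence. On it, $c_T\to0$ and $\|(X_t)_t\|_{(L)}$ is bounded.

Take $S$ from Lemma~\ref{lem:lower} with $v=(0,1)^\top$ and one large $\omega$. In the logit model, set $A_1=0$ and $A_2=\Lambda^{-1}(F_*(c_TS))/c_T$. The outcomes then have the same laws as in that lemma. Moreover $A_2\to\kappa S$ with $\kappa=4q(0)$, so these distributions of $A$ form a tight family. Using $\Lambda(z)-\frac12=\int_0^\infty\sin(uz)/\sinh(\pi u)\,\dd u$, the difference between the two values of $\mu_0$ tends to
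\[
2\int\Lambda(\kappa s)\sin(\omega s)q(s)\,\dd s=\int_0^\infty\frac{\widehat q(\kappa u-\omega)}{\sinh(\pi u)}\,\dd u>0 .
\]
Here $\widehat q$ is the characteristic function of $q$, which is nonnegative and supported in $[-1,1]$. The two-point bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hell}}

For $J\subset\{1,\dots,T\}$, let $\mathcal F_J$ be the span of the products $\prod_{t\in J'}F_t$, $J'\subset J$. Every such function has the form $\alpha\mapsto\E_\alpha w(Y)$. We construct peaked elements of $\mathcal F_J$ as products of affine factors with random roots. Constants in the next two lemmas are absolute.

\subsubsection{Auxiliary lemmas}

For $p\in[0,1/2]$, put $H(u)=|u|/\sqrt{p+|u|}$, with $H(0)=0$. Then
\begin{equation}\label{eq:H}
sH(u)\le H(su)\le\sqrt s\,H(u)\qquad(0\le s\le1).
\end{equation}
Also put $\psi(s)=\min(s,s^{1/8})$.

\begin{lemma}\label{lem:root}
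For $\eta\in(0,2]$ there is a random variable $\zeta$ with $|\zeta|\ge\eta$ such that, for all $u\in[-p,1-p]$, $\epsilon\in(0,1/2]$ and $e>0$:
\begin{enumerate}[(a)]
\item $-\E\log|1-u/\zeta|\asymp H(\eta)\min(1,u^2/\eta^2)\le H(u)$;
\item $\E\log\max(|1-u/\zeta|,\epsilon)\le\E\log|1-u/\zeta|+C\sqrt\epsilon\,H(u)$;
\item $\E\,\psi(e/|\zeta|)^2\le CH(e)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=p+2\eta$ and $R(z)=(z^2-\eta^2)(z+a)(z-5)$. Let $\nu$ have density $|z|/\{\pi\sqrt{|R(z)|}\}$ on $(-a,-\eta)\cup(\eta,5)$. Take the branch of $m(z)=z/\sqrt{R(z)}$ that is analytic off the two closed intervals and behaves like $1/z$ at infinity. Collapsing Cauchy's formula onto the intervals gives $m(z)=\int(z-\zeta)^{-1}\nu(\dd\zeta)$. In particular, $\nu$ has mass one. Let $\zeta\sim\nu$.

It follows that $\E\log|1-u/\zeta|=\operatorname{Re}\int_0^um(s+\ii0)\,\dd s$. The integrand is purely imaginary on the two intervals. On $(-\eta,\eta)$ it equals $-s/\sqrt{|R(s)|}$, where $|R(s)|\asymp(\eta^2-s^2)(p+\eta)$. Integrating and using \eqref{eq:H} gives (a).

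Next we show that, for every $r>0$ and every interval $I\subset[-r,r]$,
\begin{equation}\label{eq:nu}
\nu(I)\le C\sqrt{|I|/r}\;H(r).
\end{equation}
For $\eta<s\le r$, the squared density at $s$ and at $-s$, where nonzero, is bounded by
\[
\frac{s}{s+a}\cdot\frac1{5-\eta}\Big(\frac1{s-\eta}+\frac1{5-s}\Big)\qquad\text{and}\qquad\frac{s}{p+\eta}\Big(\frac1{s-\eta}+\frac1{a-s}\Big),
\]
respectively. In the second case $s<a$, so $p+s\le3(p+\eta)$. On $[-r,r]$ the density is therefore at most $C\sqrt{r/(p+r)}\sum_j|z-z_j|^{-1/2}$, where the $z_j$ are the four roots of $R$. This proves \eqref{eq:nu}.

If $|1-u/\zeta|\le s\le1/2$, then $|\zeta|\le2|u|$ and $|\zeta-u|\le2s|u|$. By \eqref{eq:nu}, this event has probability at most $C\sqrt s\,H(u)$. Integrating against $\dd s/s$ over $(0,\epsilon)$ gives (b). Finally, \eqref{eq:nu} and \eqref{eq:H} give $\PP(e/|\zeta|\ge s)\le CH(e)\max(s^{-1},s^{-1/2})$. Integrating against $\dd\{\psi(s)^2\}$ gives (c).
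\end{proof}

\begin{lemma}\label{lem:peak}
There is an absolute constant $M\ge1$ with the following property. Let $\A$ be finite, $o\in\A$, $\lambda\in(0,1]$ and $\Delta(\alpha)=\lambda|\Theta_T(\alpha)-\Theta_T(o)|$. Let $J$ contain each period independently with probability $\lambda$. With probability at least $1/2$, $\mathcal F_J$ contains a function $K$ such that
\[
K\ge1\ \text{ where }\Delta\le1,\qquad-\tfrac1{16}(1+\Delta)^{-3}\le K\le M(1+\Delta)^{-3}\ \text{ on }\A .
\]
\end{lemma}

\begin{proof}
Monotonicity gives $\Delta(\alpha)=\lambda\sum_t|\vartheta_t(\alpha)-\vartheta_t(o)|$. Exchanging the two outcomes in a period changes neither this sum nor $\mathcal F_J$. We may thus assume that $F_t(o)\le1/2$, with each $F_t$ monotone in one direction or the other. Put $u_t(\alpha)=F_t(\alpha)-F_t(o)$, and define $H_t$ with $p=F_t(o)$. The derivative of $2\arcsin\sqrt s$ is $\{s(1-s)\}^{-1/2}\asymp s^{-1/2}+(1-s)^{-1/2}$. Integrating it gives
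\[
\Delta(\alpha)\asymp\lambda\sum_tH_t(u_t(\alpha)).
\]

\noindent\textbf{Step 1 (Construction).}
Let $G\ge16$ be a large constant. For $k\ge0$, put $r_k=2^kG$, $\mathcal U_k=\{\Delta\le r_k\}$ and $e_{tk}=\max_{\mathcal U_k}|u_t|$. Each maximum is attained at one of the two extreme points of $\mathcal U_k$, so
\begin{equation}\label{eq:env}
\lambda\sum_tH_t(e_{tk})\le Cr_k .
\end{equation}
Independently for each $t\in J$, draw a level $k$ with probability $\kappa_k=1/\{(k+1)(k+2)\}$. Then draw $\zeta_t$ from Lemma~\ref{lem:root} with $\eta=2e_{tk}$. Set $\zeta_t=\infty$ if $e_{tk}=0$ or $t\notin J$. The $\zeta_t$ are independent, and
\[
K_0(\alpha)=\prod_t\{1-u_t(\alpha)/\zeta_t\}
\]
belongs to $\mathcal F_J$. On $\mathcal U_0$ every factor is at least $1/2$, because $e_{t0}\le e_{tk}$.

\medskip\noindent\textbf{Step 2 (Mean).}
Let $U=\E\log|K_0|$. Lemma~\ref{lem:root}(a) gives $-C\Delta\le U\le0$, and every level contributes a nonpositive amount. Let $k\ge1$ and $\alpha\in\mathcal U_k\setminus\mathcal U_{k-1}$. Keep only level $k$, and sum over the periods with $e_{tk}>0$. By \eqref{eq:H}, H\"older's inequality and \eqref{eq:env},
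\[
-U\ge c\kappa_k\lambda\sum_tH_t(e_{tk})\frac{u_t^2}{e_{tk}^2}\ge c\kappa_k\lambda\sum_t\frac{H_t(u_t)^4}{H_t(e_{tk})^3}\ge c\kappa_k\frac{\{\lambda\sum_tH_t(u_t)\}^4}{\{\lambda\sum_tH_t(e_{tk})\}^3}\ge\frac{c\,r_k}{\log^2r_k}.
\]

\noindent\textbf{Step 3 (Fluctuations).}
Fix $k\ge0$ and $\epsilon=r_k^{-1/4}$. On $\mathcal U_k$, define $g_t=\log\max(|1-u_t/\zeta_t|,\epsilon)$ and $Z_k=\sum_tg_t$. Periods with $e_{tk}=0$ contribute nothing and are omitted. We have $\log|K_0|\le Z_k$, with equality for $k=0$. Lemma~\ref{lem:root}(b) gives $\E Z_k\le U+Cr_k^{7/8}$.

Put $z_t=u_t/e_{tk}\in[-1,1]$ and $\psi_t=\psi(e_{tk}/|\zeta_t|)$. Since $\log(1+s)\le8\psi(s)$,
\[
|g_t(\alpha)-g_t(\alpha')|\le\log\Big(1+\frac{|u_t(\alpha)-u_t(\alpha')|}{\epsilon|\zeta_t|}\Big)\le\frac C\epsilon\,\psi_t\,|z_t(\alpha)-z_t(\alpha')|^{1/8}.
\]
Condition on the $\zeta_t$, and let $\sigma^2=\sum_t\psi_t^2$. If $\sigma=0$, all $g_t$ vanish. Otherwise let $\Gamma=\sigma^{-2}\sum_t\pm\psi_t^2z_t\in[-1,1]$, with signs that make every term nondecreasing in $\alpha$. By Jensen's inequality,
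\[
\Big\{\sum_t|g_t(\alpha)-g_t(\alpha')|^2\Big\}^{1/2}\le\frac{C\sigma}\epsilon\,|\Gamma(\alpha)-\Gamma(\alpha')|^{1/8}.
\]
So the vectors $(g_t(\alpha))_t$, which include zero at $\alpha=o$, are covered by $Cs^{-8}$ Euclidean balls of radius $sC\sigma/\epsilon$ for each $s\in(0,1]$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.3 and Corollary 2.2.8) give
\[
\E\max_{\mathcal U_k}|Z_k-\E Z_k|\le C\epsilon^{-1}\E\sigma\le Cr_k^{3/4}.
\]
The last step uses $\E\sigma^2\le Cr_k$, which follows from Lemma~\ref{lem:root}(c) and \eqref{eq:env}.

\medskip\noindent\textbf{Step 4 (Normalization).}
By Markov's inequality, $\max_{\mathcal U_k}|Z_k-\E Z_k|\le r_k^{7/8}$ holds for all $k$ with probability at least $1-CG^{-1/8}$. This is at least $1/2$ for large $G$. On that event, put $K=\exp(C_1+G^{7/8})K_0$, where $U\ge-C_1\Delta$. Then $K\ge1$ where $\Delta\le1$, and $0<K\le\exp(C_1+2G^{7/8})$ on $\mathcal U_0$. On $\mathcal U_k\setminus\mathcal U_{k-1}$ with $k\ge1$,
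\[
|K|\le\exp\{-cr_k/\log^2r_k+Cr_k^{7/8}\}\le\tfrac1{16}(1+r_k)^{-3}
\]
if $G$ is large. Take $M=(1+G)^3\exp(C_1+2G^{7/8})$.
\end{proof}

\subsubsection{Completion of the proof}

(i) Normalize $\ell=1$. It suffices to treat finite subsets of $\A$. Indeed, an element of the finite-dimensional space $\mathcal F_{\{1,\dots,T\}}$ is determined by its values at a fixed finite set of points. The closed sets $\{g:|g(\alpha)-\mu(\alpha)|\le C\}$ for those points have a compact intersection, so the finite intersection property applies.

Let $\lambda_k=1/(2k^2)$. Assign the periods independently to disjoint sets $J_1,\dots,J_m$, with $\PP(t\in J_k)=\lambda_k$; some periods stay unassigned. Let $\N_k$ be a $(1/\lambda_k)$-net for the distance $|\Theta_T(\alpha)-\Theta_T(\alpha')|$. For every $\alpha$,
\begin{equation}\label{eq:line}
\sum_{o\in\N_k}\{1+\lambda_k|\Theta_T(\alpha)-\Theta_T(o)|\}^{-2}\le2\sum_{j\ge1}j^{-2}<4 .
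\end{equation}
For $o\in\N_k$, let $b_{ko}\in\mathcal F_{J_k}$ be a function as in Lemma~\ref{lem:peak} if one exists, and zero otherwise. Define $g$ by \eqref{eq:glue} with $\gamma=1/(4M)$ and $\mu^\circ=0$. Because the $J_k$ are disjoint, $g\in\mathcal F_{\{1,\dots,T\}}$. The same holds for its average $\E g$ over the assignment.

Fix $\alpha$. Let $I_k$ indicate that the function exists for a fixed point of $\N_k$ nearest to $\alpha$. Then $\E I_k\ge1/2$, and $I_k$ is nondecreasing in the set $J_k$. By \eqref{eq:line},
\[
0\le1-S_k(\alpha)\le1+\gamma/4-\gamma I_k .
\]
The indicators $\mathbf 1\{t\in J_k\}$ form independent multinomial vectors and are therefore negatively associated. For such variables, the expected product of nonnegative nonincreasing functions of disjoint subfamilies is at most the product of the expectations (Joag-Dev and Proschan, 1983). Hence $\E P_k(\alpha)\le(1-\gamma/4)^{k-1}$. Now \eqref{eq:glue2} and \eqref{eq:line} give
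\[
|\E g(\alpha)-\mu(\alpha)|\le\sum_{k\le m}2k^2(1-\gamma/4)^{k-1}+|\mu(\alpha)|(1-\gamma/4)^m .
\]
For large $m$, this is bounded by an absolute constant on the finite set.

(ii) Let $\pi$ and $\pi'$ generate the same law of the outcomes. Fix $a\in\A$ and $R>0$, and put
\[
\mu_T(\alpha)=\min\{1,(\Theta_T(\alpha)-\Theta_T(a))_+/R\}.
\]
Part (i) gives $|\int\mu_T\,\dd\pi-\int\mu_T\,\dd\pi'|\le2C/R$ for every $T$. The divergence condition implies that $\mu_T(\alpha)\to\mathbf 1\{\alpha>a\}$. Letting $T\to\infty$ and then $R\to\infty$ gives $\pi(A>a)=\pi'(A>a)$.

(iii) Here $\vartheta_t'=\sqrt{F_t(1-F_t)}$, so $h_t(\alpha,\alpha')\asymp e^{-|z_t|/2}$ for fixed $\alpha\ne\alpha'$. Suppose the sum converges. With $u=e^{\alpha/2}$ and $y_t=e^{-z_t/2}$, we have $F_t=u^2/(u^2+y_t^2)$ and $\sum_ty_t/(1+y_t^2)<\infty$. So there is a Blaschke product $B$ in the upper half-plane with zeros $\ii y_t$, counted with multiplicity. Put $\Phi(u)=B(u)/(u+\ii)^2$.

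Any likelihood $R(u)$ of finitely many outcomes is an even rational function that is bounded at infinity. Its poles in the upper half-plane are cancelled by $B$. Thus $\Phi R$ lies in the Hardy space $H^1$, and
\[
0=\int_\R\Phi R\,\dd u=\int_0^\infty R(u)\{\Phi(u)+\Phi(-u)\}\,\dd u .
\]
The function $\Phi$ is not odd, because its Fourier transform is nonzero and vanishes on a half-line. The real or the imaginary part of $\Phi(u)+\Phi(-u)$ is therefore a nonzero integrable function orthogonal to all likelihoods, and hence to constants. Its positive and negative parts, normalized, give two different distributions of $u$, and so of $A$, that generate the same law of the outcomes. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Achieser, N. I. (1956). \emph{Theory of Approximation}. Ungar.

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics} 37.

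Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 42.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19.

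Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.

Han, Y., J. Jiao and T. Weissman (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Conference on Learning Theory}.

Ivanov, K. G. and V. Totik (1990). Fast decreasing polynomials. \emph{Constructive Approximation} 6.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11.

Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} 49.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

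Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vinayak, R. K., W. Kong, G. Valiant and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

\endgroup
\end{document}
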